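\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The Shape of Solution Plateaus in\\ Generalized Multi-Source Weber Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized multi-source Weber problem asks for $k$ centers that minimize the total minimal time to $m$ compact, possibly nonconvex, targets in $\R^d$, $d\ge2$. We call a component of the interior of the solution set a plateau if, on its closure, no center touches a target. We prove that in the plane, for smooth and strictly convex dynamics, every plateau is a product of $k$ convex polygons with at most $2m$ sides in total. For such dynamics and one center, a convex $n$-gon therefore needs at least $n/2$ targets outside it to be a solution set, and no finite number suffices for a disk. Examples show that the bound $2m$ is attained, and that convexity fails for every other planar dynamics and for every dynamics with $d\ge3$. Finally, for one center and the Euclidean distance in any fixed dimension, a convex plateau between the concentric balls of radii $1$ and $1+\varepsilon$ needs order $\varepsilon^{-1/2}$ targets if these keep a fixed distance from it. This order is attained.
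\end{abstract}

\section{Introduction}

Viviani observed that the sum of the distances to the three sides of an equilateral triangle is constant inside the triangle. Thus, as soon as the points of the Fermat--Torricelli problem are replaced by sets, a whole region can be optimal, even for the Euclidean distance. It is natural to ask which regions arise in this way, and how many targets they require.

For convex data, such questions are answered by duality. With point targets and a general gauge, the solution set is described by an intersection of cones, and in the plane it is a possibly degenerate polygon; see \cite{DM,MSW} and \cite[Proposition 3.2 and Corollary 3.1]{JKMR}. The last of these papers extends the dual approach to convex targets.

For nonconvex targets, Mordukhovich and Nam \cite{MN} obtained existence results and necessary optimality conditions. Recently, Long, Nam, Tai and Tammer \cite{LNTT} studied the problem with $k$ centers, arbitrary compact targets and minimal time functions; see \cite{HLNY} for related results on point targets. Besides several stability theorems, they proved that the solution set is nonempty and closed, that it is compact when the targets are pairwise disjoint, and that it is convex when $k=1$ and the targets are convex. We know of no earlier result that restricts the shape of a full-dimensional solution set for arbitrary compact targets.

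Our purpose is to determine how far this description can be improved. Every compact set can be a solution set if it is allowed to meet the targets, so we consider \emph{plateaus}: components of the interior of the solution set that stay away from the targets. We show that, for $d\ge2$, the plateaus of all instances are convex if and only if $d=2$ and the dynamics set is smooth and strictly convex (Theorem~\ref{iff}). In that case every plateau is a product of polygons with at most $2m$ sides in total (Theorem~\ref{multi}). This gives a sharp lower bound on the number of targets. In higher dimensions we treat convex plateaus with one center. They are never strictly convex if the dynamics set is $C^2$ with positive curvature (Theorem~\ref{ruled}). For the Euclidean distance and targets at a fixed distance, we find the order of the number of targets needed to approximate a ball (Theorem~\ref{ball}).

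Duality does not give these results, because the individual minimal time functions need not be affine on a plateau (Example~\ref{curved}). We use instead a unique continuation argument in the spirit of Holmgren's theorem \cite[Section 8.6]{H}. In the plane we combine it with moment identities, which come from the kinetic formulation of the eikonal equation \cite{JOP}. Our use of them is modeled on the converse of Abel's theorem in web geometry \cite{PP}, to which a method of moments was applied by Kisunko \cite{K}. We prove everything we need from these three subjects.

Section~\ref{pre} states the problem, and Section~\ref{aux} shows that the boundary of a plateau must be tangent to shortest paths. Section~\ref{plane} treats the plane and Section~\ref{high} treats arbitrary dimensions. Section~\ref{ex} contains the examples, and Section~\ref{con} lists the remaining questions.

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm of $\R^d$, where always $d\ge2$. The open and closed balls are $\B(a;r)$ and $\B[a;r]$.

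\section{Preliminaries}\label{pre}

Let the \emph{dynamics set} $F\subset\R^d$ be compact and convex with $0\in\operatorname{int}F$. Let $F^\circ$ be its polar and $\rho(u)=\inf\{t\ge0\mid u\in tF\}$ its gauge. The minimal time function of a nonempty compact set $\Omega$ is
\[
T_F(x,\Omega)=\min_{\omega\in\Omega}\rho(\omega-x).
\]
A minimizing $\omega$ is called a \emph{nearest point} to $x$. Given nonempty compact targets $\Omega^i$, $i\in I=\{1,\dots,m\}$, put $T_i=T_F(\cdot,\Omega^i)$. The problem of \cite{LNTT} is
\begin{equation}\label{P}
\min\Big\{f_k(x)=\sum_{i\in I}\min_{1\le j\le k}T_i(x^j)\ \Big|\ x=(x^1,\dots,x^k)\in\R^{dk}\Big\},
\end{equation}
and $S_k$ denotes its set of global solutions.

\begin{definition}
A \emph{plateau} of \eqref{P} is a connected component $U$ of $\operatorname{int}S_k$ such that $x^j\notin\Omega^i$ for all $x\in\overline U$ and all $i,j$.
\end{definition}

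The set $F$ is \emph{smooth} if $\rho$ is differentiable, hence $C^1$, away from $0$. If $F$ is smooth and strictly convex, then $\nabla\rho$ never vanishes, and $\nabla\rho(u)=\nabla\rho(u')$ exactly when $u'$ is a positive multiple of $u$. We call $F$ \emph{positively curved} if $\partial F$ is $C^2$ with positive Gaussian curvature. In that case $\nabla\rho:\partial F\to\partial F^\circ$ has a Lipschitz inverse.

\begin{definition}
Let $U\subset\R^d$ be open and $x\in\partial U$. A vector $\nu\ne0$ is an \emph{inner normal} at $x$ if, for every $\varepsilon>0$, all points $z$ near $x$ with $\ip{\nu}{z-x}>\varepsilon\|z-x\|$ belong to $U$.
\end{definition}

These are the nonzero Fr\'echet normals to $\R^d\setminus U$. A bounded open convex set $U$ has an inner normal at each \emph{smooth point}, that is, at each boundary point with a unique supporting hyperplane. The smooth points are dense in $\partial U$, and $\overline U$ is the intersection of the supporting half-spaces at these points; see \cite[Theorems 18.8 and 25.5]{R}.

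We also need two classical inequalities of Bernstein and Markov \cite[Chapter 4]{DL}. Put $g(z)=|\operatorname{Im}\arccos z|$ for $z\in\mathbb C$. Every complex polynomial $P$ of degree at most $n$ satisfies
\begin{equation}\label{BM}
|P(z)|\le e^{ng(z)}\max_{[-1,1]}|P|,\qquad \max_{[-1,1]}|P'|\le n^2\max_{[-1,1]}|P|.
\end{equation}
The Chebyshev polynomials $C_n(\cos w)=\cos nw$ satisfy $\limsup_n|C_n(z)|^{1/n}=e^{g(z)}$. Moreover,
\begin{equation}\label{green}
|\operatorname{Im}z|\le\sinh g(z),\qquad g(u+\mathrm iy)=\frac{|y|}{\sqrt{1-u^2}}+o(y)\quad(-1<u<1,\ y\to0).
\end{equation}

\section{Auxiliary results}\label{aux}

In this section $k=1$, the set $F$ is smooth and strictly convex, $U$ is a plateau, and $\alpha=\min f_1$. Since $f_1$ is coercive, $\overline U$ is compact.

\begin{lemma}\label{rays}
The following hold for each $i\in I$.
\begin{enumerate}[{\rm(a)}]
\item Every $x\in\overline U$ has a unique nearest point $\omega_i(x)\in\Omega^i$. The maps $\omega_i$ and $v_i(x)=(\omega_i(x)-x)/T_i(x)$ are continuous on $\overline U$, and $\nabla T_i(x)=-\nabla\rho(v_i(x))$ there.
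\item If $x,x'\in\overline U$ and the segments $[x,\omega_i(x))$ and $[x',\omega_i(x'))$ meet, then $v_i(x)=v_i(x')$.
\item If a segment in $U$ contains $x$ and is parallel to $v_i(x)$, then $\omega_i$ and $v_i$ are constant on its closure.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose any nearest points $\omega_j\in\Omega^j$. The function $\sum_j\rho(\omega_j-\cdot)$ majorizes $f_1$ and equals $\alpha$ at $x$, so
\begin{equation}\label{balance}
\sum_{j\in I}\nabla\rho(\omega_j-x)=0.
\end{equation}
Changing only $\omega_i$, we see that the direction of $\omega_i-x$ does not depend on the choice. This gives uniqueness, and continuity follows by compactness. Finally,
\[
\alpha-\sum_{j\ne i}\rho(\omega_j-\cdot)\le T_i\le\rho(\omega_i-\cdot),
\]
and the two bounds have the same value and gradient at $x$.

(b) Let $z$ be a common point. Both $\omega_i(x)$ and $\omega_i(x')$ are nearest to $z$, so
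\[
\rho(\omega_i(x')-x)\le\rho(z-x)+T_i(z)=T_i(x).
\]
By (a), $\omega_i(x')=\omega_i(x)$. Both segments therefore have the direction of $\omega_i(x)-z$.

(c) By Peano's theorem, there is a curve $\gamma:[-\varepsilon,\varepsilon]\to U$ with $\gamma(0)=x$ and $\dot\gamma=v_i(\gamma)$. By (a), $T_i(\gamma(t))=T_i(x)-t$, while $\rho(\gamma(\varepsilon)-\gamma(t))\le\varepsilon-t$. Hence $\omega=\omega_i(\gamma(\varepsilon))$ is nearest to every $\gamma(t)$. The equation becomes $\dot\gamma=(\omega-\gamma)/(T_i(x)-t)$, whose solution is $\gamma(t)=x+tv_i(x)$. It follows that the points of the segment at which $(\omega_i,v_i)=(\omega_i(x),v_i(x))$ form a relatively open set. This set is also closed.
\end{proof}

We call $[x,\omega_i(x))$ the $i$th \emph{ray} from $x$. Given orthonormal coordinates $(\xi,t)\in\R^{d-1}\times\R$, a direction is \emph{horizontal} if its last coordinate vanishes. For a nonhorizontal ray we write
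\[
\omega_i(x)-x=H\,e_i\,(s_i,1),
\]
with \emph{height} $H>0$, \emph{orientation} $e_i\in\{-1,1\}$ and \emph{slope} $s_i\in\R^{d-1}$. All three depend continuously on $x$.

The next lemma shows that optimality propagates across a disk that is transversal to all rays.

\begin{lemma}\label{cont}
For every $L\ge1$ there is $\eta(L)\in(0,1/8]$ with the following property. Suppose that
\[
Z=\{(\xi,t)\mid\|\xi-\xi_0\|\le h,\ t_0-h\le t\le t_0\}\subset U.
\]
Suppose that on the top face of $Z$ all rays have height at least $h$, and that each $s_i$ is bounded by $L$ and $(L/h)$-Lipschitz there. Then $\B[(\xi_0,t_0);\eta(L)h]\subset S_1$.
\end{lemma}

\begin{proof}
We may assume $(\xi_0,t_0)=0$ and $h=1$. Extend $s_i(\cdot,0)$ to $\R^{d-1}$ by composing it with the projection onto the unit ball, and put $\tau=1/(8L)$. For $|t|\le\tau$, the map $b\mapsto b+ts_i(b)$ is a bi-Lipschitz bijection of $\R^{d-1}$ with positive Jacobian, and it moves points by at most $1/8$. Let $b_i(\cdot,t)$ be its inverse. For $\|b\|\le1$ and $|t|\le\tau$, put
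\[
q_i(b,t)=\rho\big(\omega_i(b,0)-(b+ts_i(b),t)\big)=T_i(b,0)-e_it\,\rho\big(e_i(s_i(b),1)\big).
\]
This is affine in $t$. Define the bounded function
\[
G(\xi,t)=\sum_{i:\ \|b_i(\xi,t)\|\le1}\Big(q_i\big(b_i(\xi,t),t\big)-\frac\alpha m\Big).
\]
It vanishes for $\|\xi\|>9/8$. For $\|\xi\|\le3/4$, all $m$ terms are present, so $G$ is continuous and $G\ge f_1-\alpha$. If also $t\le0$, then Lemma~\ref{rays}(c) gives $G=f_1-\alpha=0$.

Fix $a\in\R^{d-1}$ with $\|a\|\le1/4$ and set
\begin{align*}
P_n(t)&=\int G(\xi,t)\Big(1-\frac{\|\xi-a\|^2}4\Big)^nd\xi\\
&=\sum_{i\in I}\int_{\|b\|\le1}\Big(q_i(b,t)-\frac\alpha m\Big)\Big(1-\frac{\|b+ts_i(b)-a\|^2}4\Big)^n\det\big(\mathrm{Id}+tDs_i(b)\big)\,db.
\end{align*}
The second formula shows that $P_n$ is a polynomial of degree at most $2n+d$. For $-\tau\le t\le0$, the first integrand vanishes unless $1/2\le\|\xi-a\|\le11/8$. Thus $|P_n|\le C(15/16)^n$ on $[-\tau,0]$.

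Choose $\eta\in(0,\tau]$ with $2g(1+2\eta/\tau)<\log(16/15)$. By \eqref{BM}, $P_n(t)$ tends to $0$ exponentially for $0\le t\le\eta$. On the other hand, dominated convergence gives
\[
n^{(d-1)/2}P_n(t)\to(4\pi)^{(d-1)/2}G(a,t).
\]
Hence $G(a,t)=0$, so $f_1(a,t)\le\alpha$ and $(a,t)\in S_1$. These points and $Z$ cover $\B[0;\eta]$.
\end{proof}

For positively curved $F$, the Lipschitz hypothesis will be easy to check. In the plane we can obtain it without any curvature assumption. Let $d=2$. For $e=\pm1$, the function $\psi_e(s)=\rho(e(s,1))$ is $C^1$ and strictly convex. Hence $\mu_e=d\psi_e'$ is a nonatomic positive measure with support $\R$. For continuous $\phi$, we define the \emph{moment}
\begin{equation}\label{moment}
M_\phi(x)=\sum_{i\in I}e_i\int_0^{s_i(x)}\phi\,d\mu_{e_i}
\end{equation}
at every $x\in\overline U$ with no horizontal ray. The integrals are oriented.

\begin{lemma}\label{mom}
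Let $d=2$, and let $\Gamma$ be a compact horizontal segment whose relative interior lies in $U$. Suppose that all rays from $\Gamma$ have height at least $\delta>0$. Regard $s_i$ and $M_\phi$ on $\Gamma$ as functions of $\xi$.
\begin{enumerate}[{\rm(a)}]
\item If $\xi<\xi'$, then $e_i(s_i(\xi')-s_i(\xi))\ge-(\xi'-\xi)/\delta$.
\item Each $s_i$ is locally Lipschitz in the relative interior of $\Gamma$.
\item If $\phi$ is a polynomial, then $M_\phi$ is a polynomial of degree at most $\deg\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) failed, two rays with different slopes would meet at a height less than $\delta$, contrary to Lemma~\ref{rays}(b). By Lemma~\ref{rays}(c), two lines $x+\R v_i(x)$ with different slopes cannot meet in a disk of $U$ that contains their base points. This gives (b).

For (c), take a small open rectangle $Q\subset U$ around a relative interior point of $\Gamma$, in which all $|s_i|<L$ for some $L$. Fix $\sigma\in\R$, and let $\chi$ be the indicator function of $\{s_i>\sigma\}$. On a segment in $Q$ of direction $(\sigma,1)$, the continuous function $s_i$ either omits the value $\sigma$ or, by Lemma~\ref{rays}(c), is constant. So $\chi$ is constant on the segment, and $(\partial_t+\sigma\partial_\xi)\chi=0$ in the sense of distributions. Integrate this against $e_i\sigma^n\,d\mu_{e_i}(\sigma)$ over $[-L,L]$ and sum over $i$. Writing $M_n$ for the moment of $s^n$, we get
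\[
\partial_tM_n+\partial_\xi M_{n+1}=0\quad\text{in }Q\qquad(n\ge0).
\]
Since $e_i\psi_{e_i}'(s_i)=\partial_1\rho(v_i)$, equation \eqref{balance} shows that $M_0$ is constant. Therefore $\partial_\xi^nM_n=(-1)^n\partial_t^nM_0=0$ for $n\ge1$. As $M_n$ is continuous, it is a polynomial of degree less than $n$ on each horizontal segment of $Q$. Assertion (c) follows by connectedness and continuity.
\end{proof}

\begin{lemma}\label{lip}
In Lemma~\ref{mom}, let $\Gamma=[-h,h]\times\{t_0\}$, and let $|s_i|\le L$ on $\Gamma$ for all $i$, where $L>0$. Then
\[
|s_i'(\xi)|\le\max\Big\{\frac1\delta,\frac L{\sqrt{h^2-\xi^2}}\Big\}\quad\text{for almost every }\xi\in(-h,h).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: active slopes.} Fix $\xi\in(-h,h)$. If a polynomial $\phi$ vanishes at all $s_i(\xi)$, then $M_\phi(\xi')-M_\phi(\xi)=o(|\xi'-\xi|)$, because the $s_i$ are locally Lipschitz and the measures have no atoms. The linear functional $\phi\mapsto M_\phi'(\xi)$ is therefore a combination of evaluations at the $s_i(\xi)$:
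\begin{equation}\label{active}
M_\phi'(\xi)=\sum_{c=1}^{r(\xi)}\kappa_c(\xi)\,\phi(\lambda_c(\xi)).
\end{equation}
Here $\kappa_c(\xi)\ne0$, and the $\lambda_c(\xi)$ are distinct elements of $\{s_i(\xi)\mid i\in I\}$. We call them the \emph{active slopes}. Let $r=\max_\xi r(\xi)$. If $r=0$, go to Step 3.

The determinant $\det(M_{a+b}'(\xi))_{0\le a,b<r}$ is a polynomial in $\xi$. It equals $\prod_c\kappa_c\prod_{c<c'}(\lambda_c-\lambda_{c'})^2\ne0$ when $r(\xi)=r$, and it vanishes otherwise. Hence $r(\xi)=r$ outside a finite set, which we discard. The coefficients of $\prod_c(\lambda-\lambda_c)=\lambda^r+\sum_{l<r}a_l\lambda^l$ solve the nonsingular system
\[
M_{b+r}'+\sum_{l<r}a_lM_{b+l}'=0\qquad(0\le b<r),
\]
so they are rational in $\xi$. The roots are simple. Thus the $\lambda_c$, and then the $\kappa_c$, extend holomorphically to a complex disk $\Delta$ around any remaining point, with the $\lambda_c$ distinct and the $\kappa_c$ nonzero. Identity \eqref{active} holds on $\Delta$ for all complex polynomials $\phi$.

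\emph{Step 2: a bound for active slopes.} Fix $z\in\Delta$ and $c$. Let $\ell$ be the polynomial of degree less than $r$ that equals $1$ at $\lambda_c(z)$ and $0$ at the other $\lambda_{c'}(z)$. The polynomials $\phi_n(s)=\ell(s)C_n(s/L)$ are uniformly bounded on $[-L,L]$. Hence the $M_{\phi_n}$ are uniformly bounded on $[-h,h]$, and $\deg M_{\phi_n}\le n+r$. By \eqref{active} and \eqref{BM},
\[
|\kappa_c(z)C_n(\lambda_c(z)/L)|=|M_{\phi_n}'(z)|\le C(n+r)^2e^{(n+r)g(z/h)}.
\]
Taking $n$th roots gives $g(\lambda_c(z)/L)\le g(z/h)$. Put $z=\xi+\mathrm iy$ and let $y\to0$. Since $\lambda_c$ is real on the real axis, \eqref{green} yields
\[
|\lambda_c'(\xi)|\le L/\sqrt{h^2-\xi^2}.
\]

\emph{Step 3: all slopes.} Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. So Step 2 gives the claim almost everywhere on the set where $s_i$ is active. Likewise, Lemma~\ref{mom}(a) gives $|s_i'|\le1/\delta$ almost everywhere on the set where $s_i=s_j$ for some $j$ with $e_j=-e_i$.

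Let $\xi$ be a remaining point in neither set, and put $\sigma=s_i(\xi)$. For $\xi'$ near $\xi$,
\[
M_\phi(\xi')-M_\phi(\xi)=\int_\xi^{\xi'}\sum_c\kappa_c(u)\phi(\lambda_c(u))\,du.
\]
By uniform approximation, this holds for every continuous $\phi$. Take $\phi(s)=(s-\sigma)\max\{0,\varepsilon-|s-\sigma|\}$, where $\varepsilon>0$ is less than every nonzero $|s_j(\xi)-\sigma|$. For $\xi'$ close to $\xi$, the identity reduces to
\[
\sum_{j:\ s_j(\xi)=\sigma}\ \int_\sigma^{s_j(\xi')}\phi\,d\mu_{e_i}=0.
\]
Each integral is nonnegative, and it vanishes only if $s_j(\xi')=\sigma$. Thus $s_i$ is constant near $\xi$.
\end{proof}

We can now prove the boundary condition on which the main results rest.

\begin{proposition}\label{tangent}
Assume that $d=2$ or that $F$ is positively curved. If $\nu$ is an inner normal at $x\in\partial U$, then $\ip{\nu}{v_i(x)}=0$ for some $i\in I$.
\end{proposition}

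\begin{proof}
Suppose not, and choose coordinates with $x=0$ and $\nu/\|\nu\|=(0,-1)$. At points of $\overline U$ near $0$, all slopes are bounded by some $L_0\ge1$ and all heights are at least some $\delta>0$.

We claim that there is $L\ge L_0$ such that each $s_i$ is $(L/h)$-Lipschitz on every horizontal disk of small radius $h$ near $0$ whose concentric double lies in $U$. For $d=2$, this follows from Lemma~\ref{lip}, applied to the double, with $L=L_0$. Let $F$ be positively curved. At each $z\in U$, the function $\rho(\omega_i(z)-\cdot)$ touches $T_i$ from above, and its Hessian at $z$ is at most $C\,\mathrm{Id}$, with $C$ independent of $z$. So $T_i$ is semiconcave with constant $C$ on $U$. Since $\sum_iT_i$ is constant on $U$,
\begin{equation}\label{hess}
-(m-1)C\,\mathrm{Id}\le D^2T_i\le C\,\mathrm{Id}\quad\text{in }U.
\end{equation}
Thus $\nabla T_i$ and $v_i$ are uniformly Lipschitz on convex subsets of $U$, and the claim follows.

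Put $\eta=\eta(L)$. By the definition of an inner normal,
\[
\{(\xi,t)\mid\|\xi\|\le2h,\ -2h\le t\le-\eta h/2\}\subset U
\]
for small $h$. Lemma~\ref{cont} shows that $\B((0,-\eta h/2);\eta h)\subset S_1$. This open ball meets $U$, so it lies in $U$. It also contains $0\in\partial U$, a contradiction.
\end{proof}

\section{Structure of plateaus in the plane}\label{plane}

\subsection{One center}

Proposition~\ref{tangent} excludes reentrant corners. To prove convexity, we must also exclude a concave boundary arc that is an envelope of rays.

\begin{theorem}\label{single}
Let $F\subset\R^2$ be smooth and strictly convex, and let $k=1$. For arbitrary compact targets, every plateau is an open convex polygon with at most $2m$ sides.
\end{theorem}

\begin{proof}
Suppose that a plateau $U$ is not convex.

\emph{Step 1: an open set of inner normals.} Join two points of $U$ whose segment leaves $U$ by a polygonal path in $U$ with the fewest edges. This gives noncollinear points $a,b,c$ with $[a,b]\cup[b,c]\subset U$ and $[a,c]\not\subset U$. Move $a$ and $c$ slightly away from $b$ along their edges. Then the compact set
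\[
K=\operatorname{conv}\{a,b,c\}\setminus U
\]
contains an interior point of the triangle and still misses $[a,b]\cup[b,c]$. Let $A$ be a narrow open cone around the normal of $[a,c]$ that points into the triangle. For $\nu\in A$, every maximizer $x$ of $\ip{\nu}{\cdot}$ on $K$ is interior to the triangle. Consequently,
\begin{equation}\label{half}
z\in U\quad\text{whenever $z$ is near $x$ and }\ip{\nu}{z-x}>0.
\end{equation}
In particular, $x\in\partial U$ and $\nu$ is an inner normal at $x$.

For all but countably many directions $\nu$ in $A$, the maximizer $x$ is unique. For these, put $N(\nu)=\{i\mid\ip{\nu}{v_i(x)}=0\}$. This set is nonempty by Proposition~\ref{tangent}. Choose $\nu_0$ for which $N=N(\nu_0)$ has the fewest elements, and let $x_0$ be its maximizer. Maximizers for $\nu$ near $\nu_0$ are near $x_0$, so $N(\nu)\subset N$ whenever $N(\nu)$ is defined. By minimality, $N(\nu)=N$.

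Choose coordinates in which no ray from $x_0$ is horizontal and $\nu_0$ is a positive multiple of $(1,-\sigma_0)$. Consider the convex function
\[
\beta(\sigma)=\max_{(\xi,t)\in K}(\xi-\sigma t)
\]
on a small open interval around $\sigma_0$. It is differentiable on a set $\Theta$ with countable complement. For $\sigma\in\Theta$, the maximizer $x_\sigma=(\xi_\sigma,t_\sigma)$ is unique, and
\[
t_\sigma=-\beta'(\sigma),\qquad s_i(x_\sigma)=\sigma\iff i\in N.
\]
The orientations $e_i$ do not depend on $\sigma$.

\emph{Step 2: choice of a boundary point.} Fix $p\in N$ and write $\psi=\psi_{e_p}$. A continuous function whose upper right (or upper left) Dini derivative is nonpositive outside a countable set is nonincreasing. Since $\psi'$ is continuous and strictly increasing, there are $\bar\sigma\in\Theta$, $c_0>0$ and $\sigma_n\to\bar\sigma$ with
\begin{equation}\label{dini}
e_p(\sigma_n-\bar\sigma)>0,\qquad|\psi'(\sigma_n)-\psi'(\bar\sigma)|\ge c_0|\sigma_n-\bar\sigma|.
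\end{equation}
Translate so that $x_{\bar\sigma}=0$. Then $0\le\beta(\sigma)=o(|\sigma-\bar\sigma|)$. By \eqref{half}, Lemma~\ref{mom} applies to a short segment $\Gamma=[0,h]\times\{0\}$.

Let $i\in N$, and let $\sigma\in\Theta$ be close to $\bar\sigma$ with $e_i(\sigma-\bar\sigma)>0$. Then $t_\sigma$ is small, and $e_it_\sigma\le0$ by the convexity of $\beta$. The $i$th ray from $x_\sigma$ therefore passes through $(\beta(\sigma),0)\in\Gamma$. By Lemma~\ref{rays}(b) and continuity, on $\Gamma$ we have
\begin{equation}\label{envelope}
s_i(\beta(\sigma))=\sigma\quad\text{for all $\sigma$ near $\bar\sigma$ with }e_i(\sigma-\bar\sigma)>0.
\end{equation}
Since $s_i(0)=\bar\sigma$, these values $\beta(\sigma)$ are positive, and they include all small positive numbers. Thus $e_i(s_i(\xi)-\bar\sigma)>0$ for all $i\in N$ and all small $\xi>0$.

\emph{Step 3: a moment grows too fast.} Let $\phi(s)=\prod_{j\notin N}(s-s_j(0))^2$, so that $\phi\ge0$ and $\phi(\bar\sigma)>0$. For small $\xi>0$, consider
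\[
M_\phi(\xi)-M_\phi(0)=\sum_{i\in I}e_i\int_{s_i(0)}^{s_i(\xi)}\phi\,d\mu_{e_i}.
\]
The terms with $i\in N$ are nonnegative. If a term with $i\notin N$ is negative, then $|s_i(\xi)-s_i(0)|\le\xi/\delta$ by Lemma~\ref{mom}(a), so that term is $O(\xi^2)$. Put $\xi_n=\beta(\sigma_n)$. Estimating the $p$th term by \eqref{dini} and \eqref{envelope}, we find $c_1>0$ with
\[
\frac{M_\phi(\xi_n)-M_\phi(0)}{\xi_n}\ge c_1\frac{|\sigma_n-\bar\sigma|}{\beta(\sigma_n)}-O(\xi_n)\longrightarrow+\infty.
\]
But $M_\phi$ is a polynomial on $\Gamma$ by Lemma~\ref{mom}(c). This contradiction proves that $U$ is convex.

\emph{Step 4: the number of sides.} By Proposition~\ref{tangent}, the tangent line at each smooth point $x\in\partial U$ is $x+\R v_i(x)$ for some $i$. Label $x$ by such an index and by the side of $v_i(x)$, left or right, on which $U$ lies. There are $2m$ labels.

Suppose that smooth points $x,x'$ have the same label and different tangent lines. Then the open segment $(x,x')$ lies in $U$, and the function $z\mapsto\det(v_i(z),x'-x)$ has strictly opposite signs at $x$ and $x'$. It vanishes at some $z\in(x,x')$. By Lemma~\ref{rays}(c), it then vanishes on all of $[x,x']$, a contradiction. Hence there are at most $2m$ tangent lines, and $\overline U$ is the intersection of at most $2m$ half-planes.
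\end{proof}

\subsection{Several centers}

The assignment of targets to centers cannot change on a plateau. This reduces the general problem to the previous one.

\begin{theorem}\label{multi}
Let $F\subset\R^2$ be smooth and strictly convex, and let $U$ be a plateau of \eqref{P} for arbitrary $k$ and arbitrary compact targets. Then there is a partition of $I$ into nonempty sets $I_1,\dots,I_k$ such that
\[
U=U^1\times\dots\times U^k,
\]
where $U^j$ is an open convex polygon with at most $2|I_j|$ sides. In particular, $\overline U$ is a convex polytope in $\R^{2k}$ with at most $2m$ facets.
\end{theorem}

\begin{proof}
Let $x\in\overline U$. Assign each target to a nearest center, and let $I_j$ be the set of indices assigned to $x^j$. We have
\[
f_k(y)\le\sum_{j=1}^k\sum_{i\in I_j}T_i(y^j)\quad\text{for all }y,
\]
with equality at $y=x$. So $x^j$ belongs to the set $S^j$ of minimizers of $\sum_{i\in I_j}T_i$, and $\prod_jS^j\subset S_k$. As in \eqref{balance}, any nearest points $\omega_i$ to $x^j$ satisfy $\sum_{i\in I_j}\nabla\rho(\omega_i-x^j)=0$.

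If some $i\in I_j$ had a second nearest center, the same equation would hold with $I_j\setminus\{i\}$ in place of $I_j$. This is impossible because $\nabla\rho\ne0$. The assignment is therefore unique, hence locally constant, hence constant on $\overline U$. It follows that
\[
U\subset\prod_j\operatorname{int}S^j\subset\operatorname{int}S_k.
\]
Thus $U=\prod_jU^j$, where $U^j$ is a component of $\operatorname{int}S^j$. The closure of $U^j$ misses all targets. So $I_j\ne\emptyset$, and $U^j$ is a plateau of the one-center problem for $I_j$. Theorem~\ref{single} completes the proof.
\end{proof}

\section{Lower bounds in arbitrary dimension}\label{high}

For $d\ge3$, a convex plateau can have a curved boundary (Example~\ref{sharp}). Its boundary must nevertheless contain many segments.

\begin{theorem}\label{ruled}
Let $F\subset\R^d$ be positively curved, let $k=1$, and let $U$ be a convex plateau.
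\begin{enumerate}[{\rm(a)}]
\item For every $x\in\partial U$, one of the lines $x+\R v_i(x)$ misses $U$.
\item The extreme points of $\overline U$ are nowhere dense in $\partial U$.
\end{enumerate}
In particular, no finite family of compact targets outside a ball of positive radius has that ball as its solution set $S_1$.
\end{theorem}

\begin{proof}
Let $E_i$ be the closed set of points $x\in\partial U$ for which $x+\R v_i(x)$ misses $U$. By Proposition~\ref{tangent}, these sets cover the smooth points. They therefore cover $\partial U$, which is (a).

By (a), every nonempty relatively open subset of $\partial U$ contains a nonempty relatively open set $\Sigma$ that lies in a single $E_i$. Let $x\in\Sigma$ and let $x_n\in U$ tend to $x$. By Lemma~\ref{rays}(c), the chord of $U$ through $x_n$ in the direction $v_i(x_n)$ has no endpoint in $E_i$. Its endpoints thus stay a fixed distance away from $x$. In the limit, $x\pm rv_i(x)\in\overline U$ for some $r>0$. So $\Sigma$ contains no extreme point.
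\end{proof}

For the Euclidean distance, the last assertion has a quantitative form.

\begin{theorem}\label{ball}
There is $c_d>0$, depending only on $d$, with the following property. Let $F=\B[0;1]$, $k=1$ and $\varepsilon,\delta\in(0,1]$. Suppose that a convex plateau $U$ has distance at least $\delta$ from all targets and satisfies $\B(0;1)\subset U\subset\B(0;1+\varepsilon)$. Then
\[
m\ge c_d\,\delta\,\varepsilon^{-1/2}.
\]
\end{theorem}

\begin{proof}
Here $v_i=-\nabla T_i$ is a unit vector, and \eqref{hess} holds with $C=1/\delta$. The matrices $\delta^{-1}\mathrm{Id}-D^2T_i$ are positive semidefinite, and their traces add up to $md/\delta$. Hence, in the operator norm,
\begin{equation}\label{total}
\sum_{i\in I}\|Dv_i\|\le\Lambda:=(d+1)m/\delta\quad\text{almost everywhere in }U.
\end{equation}
We must bound $\Lambda\sqrt\varepsilon$ from below, so we may assume $\Lambda\sqrt\varepsilon\le1$. Then $\varepsilon\le1/9$.

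Put $\gamma_i(x)=\ip{x}{v_i(x)}$. Almost everywhere in $U$ we have $\|\nabla\gamma_i\|\le1+2\|Dv_i\|\le3\Lambda$ and, by Lemma~\ref{rays}(c), $\ip{v_i}{\nabla\gamma_i}=1$. Let $x$ lie in the shell $A=\{1-\varepsilon<\|x\|<1\}$, and let $x'\in\partial U$ be a positive multiple of $x$. By Theorem~\ref{ruled}(a), $\|x'\|^2-\gamma_i(x')^2\ge1$ for some $i$. For this index,
\[
|\gamma_i(x)|\le\sqrt{3\varepsilon}+6\Lambda\varepsilon<a:=8\sqrt\varepsilon.
\]
Thus the sets $\{|\gamma_i|<a\}$ cover $A$.

Let $\Phi(s)=\max\{-a,\min\{s,a\}\}$ and $Y_i=v_i-\gamma_ix/\|x\|^2$. The Lipschitz field $\Phi(\gamma_i)Y_i$ is tangent to the spheres centered at $0$, so its divergence has integral zero over $A$. Almost everywhere in $A$,
\begin{align*}
\operatorname{div}\big(\Phi(\gamma_i)Y_i\big)
&=\mathbf 1_{\{|\gamma_i|<a\}}\Big(1-\gamma_i\frac{\ip{x}{\nabla\gamma_i}}{\|x\|^2}\Big)+\Phi(\gamma_i)\operatorname{div}Y_i\\
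&\ge\mathbf 1_{\{|\gamma_i|<a\}}-K_d\,a\,(1+\|Dv_i\|),
\end{align*}
where $K_d$ depends only on $d$. Summing over $i$, averaging over $A$ and using \eqref{total}, we obtain $1\le K_da(m+\Lambda)\le16K_d\Lambda\sqrt\varepsilon$.
\end{proof}

\section{Sharpness of the results}\label{ex}

Our constructions use the dual certificates of the convex theory \cite{DM,JKMR}. Let $D$ be nonempty and compact, and let $p\in\partial F^\circ$ and $w\in F$ satisfy $\ip pw=1$. For large $R$, define the \emph{flat target}
\[
\Pi=\Pi(D;p,w,R)=\{x+(R-\ip px)w\mid x\in D\}.
\]
Since $\rho\ge\ip p\cdot$, we have
\begin{equation}\label{flat}
T_F(x,\Pi)\ge R-\ip px\quad\text{for all }x.
\end{equation}
Equality holds if $x\in D+\R w$ and $\ip px\le R$. If $p$ exposes $w$, that is, if $w$ is the only maximizer of $\ip p\cdot$ on $F$, then equality holds only at these points.

\subsection{The number of targets}

\begin{example}\label{sharp}
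Let $F=\B[0;1]\subset\R^d$, and let $u_1,\dots,u_m$ be pairwise nonparallel unit vectors with sum zero. For large $R$, the targets $\Pi(F;u_i,u_i,R)$ are pairwise disjoint and far from the origin, and \eqref{flat} gives
\[
S_1=\{x\mid\|x\|^2-\ip{x}{u_i}^2\le1\text{ for all }i\in I\}.
\]
For odd $m\ge3$, we can take the vertices of a regular $m$-gon as the $u_i$. For even $m\ge6$, we can combine a regular triangle with a generically rotated regular $(m-3)$-gon.

For $d=2$, the set $S_1$ has exactly $2m$ sides. So the bound in Theorem~\ref{single} is attained for $m=3$ and for every $m\ge5$. If $k$ such configurations are placed far apart, every solution of \eqref{P} has one center near each of them. The product of the $k$ open polygons is then a plateau that attains the bound in Theorem~\ref{multi}.

For any $d$, odd $m$ and the regular $m$-gon, every $x$ satisfies $|\ip{x}{u_i}|\le\|x\|\sin\frac\pi{2m}$ for some $i$. Hence
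\[
\B[0;1]\subset S_1\subset\B\big[0;\sec\tfrac\pi{2m}\big].
\]
Since $\sec\frac\pi{2m}-1\sim\pi^2/(8m^2)$, the order $\varepsilon^{-1/2}$ in Theorem~\ref{ball} is attained.
\end{example}

The following lemma produces prescribed solution sets for an arbitrary dynamics set.

\begin{lemma}\label{window}
Let $w_1,\dots,w_n$ be exposed points of $F$, and let $D$ be a nonempty compact set with $D=\bigcap_l(D+\R w_l)$. For every $q\in\R^d$ there is a finite family of pairwise disjoint compact targets, avoiding any given bounded set, such that the sum $W$ of their minimal time functions satisfies
\[
\operatorname{argmin}\big(W-\ip q\cdot\big)=D.
\]
\end{lemma}

\begin{proof}
Let $p_l\in\partial F^\circ$ expose $w_l$. By the intermediate value theorem, each interior point of $F^\circ$ is the midpoint of a chord. So every vector is a finite sum of points of $\partial F^\circ$, and we can append points $p_{n+1},\dots,p_N\in\partial F^\circ$ with $\sum_{l\le N}p_l=-q$. For $l>n$, choose $w_l\in F$ with $\ip{p_l}{w_l}=1$. Take the targets $\Pi(D;p_l,w_l,R_l)$ with large, rapidly increasing $R_l$. By \eqref{flat}, $W-\ip q\cdot\ge\sum_lR_l$, with equality exactly on $D$.
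\end{proof}

\begin{corollary}
Let $F\subset\R^2$ be smooth and strictly convex. A compact convex set with nonempty interior equals $S_1$ for some finite family of compact targets disjoint from it if and only if it is a polygon. If it has $n$ sides, at least $n/2$ targets are needed.
\end{corollary}

\begin{proof}
Necessity and the bound follow from Theorem~\ref{single}. For sufficiency, note that every boundary point of $F$ is exposed. Apply Lemma~\ref{window} with $q=0$ and with the $w_l$ parallel to the sides.
\end{proof}

\begin{remark}
Both conditions in the definition of a plateau are needed, even in the Euclidean plane. Any nonempty compact set $D$ equals $S_1$ for the three pairwise disjoint targets $D$, $\Pi(D;u,u,R)$ and $\Pi(D;-u,-u,R)$, where $\|u\|=1$. Moreover, by Lemma~\ref{window}, any product of two nonempty compact subsets of $\R$ is a solution set that misses all targets.
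\end{remark}

\subsection{The dynamics set and the dimension}

We now show that the hypotheses of Theorem~\ref{multi} cannot be weakened.

\begin{theorem}\label{iff}
For a dynamics set $F\subset\R^d$ with $d\ge2$, the following are equivalent.
\begin{enumerate}[{\rm(a)}]
\item $d=2$, and $F$ is smooth and strictly convex.
\item For all $k$ and all finite families of compact targets, every plateau is convex.
\item For $k=1$ and all finite families of pairwise disjoint compact targets, every plateau is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{multi} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Assume that (a) fails. By Straszewicz's theorem \cite[Theorem 18.6]{R}, $F$ has linearly independent exposed points $w_1,\dots,w_d$.

\emph{Case 1: $d\ge3$.} In the basis $w_1,\dots,w_d$, let
\[
D=[0,1]\times\{y\in\R^{d-1}\mid1\le\|y\|\le2\}.
\]
Then $D=(D+\R w_1)\cap(D+\R w_2)$. Lemma~\ref{window} with $q=0$ makes $\operatorname{int}D$ a nonconvex plateau.

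In the other two cases $d=2$. Let $D$ be a small parallelogram centered at $0$ with sides parallel to $w_1$ and $w_2$. We construct pairwise disjoint targets outside $D$ for which $S_1$ is $D$ minus an open sector with vertex $0$ and angle in $(0,\pi)$. The interior of such a set is a nonconvex plateau.

\emph{Case 2: $F$ is not strictly convex.} There is $p\in\partial F^\circ$ such that $\{w\in F\mid\ip pw=1\}$ is a nondegenerate segment $[a,b]$. Let $\Omega^1=\{a,b\}$. Then $T_1(x)\ge1-\ip px$, with equality exactly when $a-x$ or $b-x$ lies in the convex cone generated by $a$ and $b$. For $x=\lambda a+\lambda'b$ near $0$, this means that $\lambda\le0$ or $\lambda'\le0$. Add the targets given by Lemma~\ref{window} with $q=p$.

\emph{Case 3: $F$ is strictly convex but not smooth.} Some $w\in\partial F$ has two distinct supporting functionals $p,p'\in\partial F^\circ$. Use the linear coordinates $\xi=\ip{p-p'}x/2$ and $t=\ip{p+p'}x/2$. Then $\rho(0,1)=1$ and $\rho(\xi,t)\ge t+|\xi|$. We may assume $D\subset[-1,1]^2$. For $0<\gamma\le1$ and $R'>1$, the target $V=\{(\xi,R'+\gamma|\xi|)\mid|\xi|\le1\}$ satisfies
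\begin{equation}\label{vee}
T_F((\xi,t),V)\ge R'-t+\gamma|\xi|,\quad\text{with equality on }D.
\end{equation}

Choose $\beta_\pm>0$ with $p_\pm=(\pm\beta_\pm,0)\in\partial F^\circ$. These functionals expose points $w_\pm$ of $F$, neither of which lies on the $t$-axis. Let $D'$ be one of the closed halves into which $\R w_-$ cuts $D$, and put
\[
\Omega^1=\Pi(D;p_+,w_+,R)\cup\Pi(D';p_-,w_-,R).
\]
By \eqref{flat},
\begin{equation}\label{ridge}
T_1(\xi,t)\ge R-\max\{\beta_+\xi,-\beta_-\xi\}.
\end{equation}
Within $D$, equality holds exactly on $D'\cup(D\cap\{\xi\ge0\})$, which is $D$ minus a sector of the required kind.

Add $N$ targets of type $V$, with distinct large values of $R'$ and with $N\gamma=(\beta_++\beta_-)/2$. The sum of the lower bounds in \eqref{vee} and \eqref{ridge} is then affine. Cancel its linear part by Lemma~\ref{window}. The resulting problem has the stated solution set.
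\end{proof}

Convex targets have affine minimal time functions on a one-center plateau, because their sum is constant there. Our last example shows that nonconvex targets need not, even when no two of the curved targets share a line of rays.

\begin{example}\label{curved}
In the Euclidean plane, put $u(\theta)=(\cos\theta,\sin\theta)$ and
\[
H_x(\theta)=\cos3\theta+\sin2\theta-\ip{x}{u(\theta)}.
\]
The derivative $H_0'=-3\sin3\theta+2\cos2\theta$ alternates in sign at the six points where $|\sin3\theta|=1$, so it has six simple zeros. No two are antipodal, because $\sin3\theta$ and $\cos2\theta$ have no common zero. For $x$ near $0$, the critical points $\theta_i(x)$ of $H_x$ are smooth with $\nabla\theta_i\ne0$, and the critical values $c_i(x)$ satisfy $\nabla c_i=-u(\theta_i)$.

The numbers $e^{\mathrm i\theta_i(x)}$ are the roots of a polynomial of degree six whose two highest coefficients do not depend on $x$. Their sum is thus constant, so $\sum_ic_i$ is affine, although no $c_i$ is. Since $\|\nabla c_i\|=1$, on a neighborhood $Q$ of $0$ each $c_i$ differs by a constant from the distance to a short arc $\Omega^i$ of a slightly lower level curve. We take $Q$ disjoint from these arcs.

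Let $D\subset Q$ be a small closed square centered at $0$. Add targets from Lemma~\ref{window} that cancel the linear part of $\sum_ic_i$. The objective is now constant on $D$ and larger on $Q\setminus D$. Then add the targets from Lemma~\ref{window} with $q=0$, repeated many times. Outside $Q$ their sum exceeds its minimum by a fixed positive amount, so enough repetitions give $S_1=D$.
\end{example}

\section{Conclusion}\label{con}

Convexity of the targets can be dropped from the convexity statement of \cite{LNTT}, at the level of plateaus and for any number of centers, exactly when the dynamics set is planar, smooth and strictly convex. Each target then accounts for at most two sides. In higher dimensions we obtained restrictions only for convex plateaus with one center. We do not know whether Theorem~\ref{ruled} holds for all smooth and strictly convex dynamics when $d\ge3$. We also do not know whether, in these dimensions, the order in Theorem~\ref{ball} persists for nonconvex plateaus or for targets arbitrarily close to the plateau.

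\end{document}
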